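\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\title{On the Disappearance of Basins in Wide Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does width remove the bad basins of a neural network? Li, Ding and Sun proved that, for continuous activations and a convex loss, no sub-optimal basin exists once the width of the last hidden layer reaches the number of samples. Their proof passes through analytic activations and a limiting argument. We give a direct proof of half a page. The output matrix of a wide layer either has dependent rows or is invertible, and in both cases one can step out of a supposed basin without changing the predictions. The argument proves more than the original statement: one wide hidden layer, in any position, rules out all basins, for any data and any loss.
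\end{abstract}

\section{Introduction}
The loss of a wide neural network can have sub-optimal local minima; see the survey \cite{survey}. What, then, does width guarantee? Li, Ding and Sun \cite{lds} answered this in terms of \emph{basins}, that is, compact sets on which the loss is strictly lower than at all surrounding points. Their main theorem \cite[Theorem 2]{lds} says that a network trained on $N$ samples has no sub-optimal basin if its last hidden layer has width at least $N$. The depth and the other widths are arbitrary, and the activations need only be continuous.

The proof in \cite{lds} uses seven lemmas and three propositions. For special analytic activations, it shows that the last hidden layer has rank $N$ at almost all weights, and it builds descent paths from those weights. It then approximates continuous activations by the special ones, using Carleman's theorem, and shows that the absence of sub-optimal basins survives the limit.

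Is it necessary to reach rank $N$ at all? We show that it is not. A rank deficiency supplies a line on which the loss is constant, and such a line is already incompatible with a basin.

\subsection{Main Contributions}
\begin{itemize}
\item We prove that a network with a hidden layer of width at least $N$ has no basin, sub-optimal or otherwise (Theorem \ref{thm:nobasin}). The tools are the extreme value theorem and the continuity of matrix inversion.
\item This gives the main theorem of \cite{lds} at full strength (Theorem \ref{thm:lds}). It also gives the extension to pyramidal networks, which has a separate proof in \cite{lds}. Distinct samples, convexity, the pyramidal shape and monotone activations all turn out to be unnecessary for excluding basins.
\item Two short examples mark the limits of the result. The width $N$ cannot be lowered, as was shown in \cite{lds}, and compact basins cannot be replaced by closed ones.
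\end{itemize}

\subsection{Paper Organization and Notation}
Section \ref{sec:related} discusses earlier work and Section \ref{sec:main} states the results. Section \ref{sec:idea} explains the idea, Sections \ref{sec:pos} and \ref{sec:neg} contain the proofs, and Section \ref{sec:concl} concludes. Vectors are written in bold, and $\mathbf{e}_i$ is the $i$-th standard basis vector. Activations act entrywise, and distances are Euclidean.

\section{Related Works and Discussions}\label{sec:related}

\textbf{Results on basins.}
Set-wise strict local minima and weakly global functions were introduced by Josz et al.\ \cite{josz}. The argument of \cite{lds} is the only earlier proof of Theorem \ref{thm:lds} in full generality that we know. One of its steps, the existence of descent paths after a perturbation for special analytic activations (``Property PT'', \cite[Theorem 1]{lds}), is of separate interest. We neither use nor reprove it. The idea of contradicting the compactness of a basin by a curve of constant loss appears in \cite[Theorem 5]{lds}, where it is credited to a reviewer. The curve there comes from rescaling and requires a positively homogeneous activation.

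\textbf{Results on valleys.}
Several works exclude spurious valleys, which are sub-optimal components of sub-level sets and may be unbounded. Venturi, Bandeira and Bruna \cite{vbb} treat one hidden layer. Lederer \cite{lederer} treats deep networks in which every hidden layer is wide. The closest work is that of Nguyen \cite[Theorem 4.2]{nguyen}, who excludes bad valleys when a layer of width at least $N$ is followed by a pyramid. He also shows that all valleys are unbounded if the wide layer is not the last hidden one; see \cite{nguyennote} for a related result on level sets. His activations must be strictly monotone, surjective and suitably nonlinear, and his proof first reaches rank $N$. None of these results covers Theorem \ref{thm:lds}, whose hypotheses allow spurious valleys (Section \ref{sec:neg}).

\textbf{Moves that preserve the output.}
Both moves in our proof have precedents. Shifting outgoing weights along a linear dependence among neurons is used in \cite{vbb} and \cite[Lemma 4.3]{nguyen}, as a step toward raising the rank. Changing incoming weights and compensating in the outgoing weights underlies the data-dependent symmetries of Zhao et al.\ \cite{zhao23,zhao26}. Our contribution is to apply these moves at a single extremal point of a basin. One of them is always available there, and one small step finishes the proof.

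\section{Settings and Main Theorems}\label{sec:main}

\subsection{Positive Results}
We use the model of \cite{lds}. The $N$ samples are the columns of $X\in\R^{d_0\times N}$, and their labels form $Y\in\R^{d_{H+1}\times N}$. The network has $H\geq 1$ hidden layers, activations $\sigma_1,\dots,\sigma_H:\R\to\R$, and weights $W=(W_1,\dots,W_{H+1})$ with $W_h\in\R^{d_h\times d_{h-1}}$. All dimensions are positive. The layer outputs and the empirical loss are
\begin{equation}\label{eq:model}
T_0=X,\qquad T_h=\sigma_h(W_hT_{h-1})\quad(1\leq h\leq H),\qquad E(W)=l(Y,W_{H+1}T_H),
\end{equation}
where $l$ is real-valued. Note that $T_h\in\R^{d_h\times N}$.

\begin{definition}[\cite{josz,lds}]\label{def:basin}
A \emph{basin}, or set-wise strict local minimum, of $E$ is a nonempty compact set $K$ for which there is $\varepsilon>0$ such that
\[
E(W)<E(W')\quad\text{whenever } W\in K,\ W'\notin K \text{ and } \operatorname{dist}(W',K)\leq\varepsilon .
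\]
It is \emph{sub-optimal} if it contains no global minimum. The function $E$ is \emph{weakly global} if it is continuous and has no sub-optimal basin.
\end{definition}

\begin{theorem}\label{thm:nobasin}
Suppose that, for some $1\leq h\leq H$, we have $d_h\geq N$ and $\sigma_h$ is continuous. Then $E$ has no basin.
\end{theorem}

The main theorem of \cite{lds} is stated under the following hypotheses.

\begin{assumption}\label{ass:lds}
\leavevmode
\begin{enumerate}[label=A\arabic*,nosep]
\item The columns of $X$ are nonzero and pairwise distinct.
\item $l(Y,\cdot)$ is convex.
\item $d_H\geq N$.
\item $\sigma_1,\dots,\sigma_H$ are continuous.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorems 2 and 3]{lds}}]\label{thm:lds}
Under Assumption \ref{ass:lds}, $E$ is weakly global. The same holds if A3 is replaced by the following condition: for some $1\leq h_0\leq H$, we have $d_{h_0}\geq N$ and $d_{h_0}\geq\dots\geq d_{H+1}$, and $\sigma_h$ is monotone for all $h>h_0$.
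\end{theorem}

\subsection{Negative Results}
Narrow networks can have basins. As in \cite{lds}, take one hidden layer of width $m$, scalar inputs and labels collected in $\mathbf{x},\mathbf{y}\in\R^N$, and the loss
\begin{equation}\label{eq:narrow}
E(\mathbf{v},\mathbf{w})=\Big\|\mathbf{y}-\sum_{i=1}^m v_i\,\sigma(w_i\mathbf{x})\Big\|_2^2 .
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{lds}}]\label{thm:narrow}
Let $1\leq m<N$, and let the entries of $\mathbf{x}$ be nonzero and distinct. Then \eqref{eq:narrow} has a sub-optimal basin for some $\mathbf{y}$ and some smooth $\sigma$.
\end{theorem}

Our proof of Theorem \ref{thm:lds} relies on the compactness in Definition \ref{def:basin}. The next result shows that every proof must do so.

\begin{proposition}\label{prop:closed}
Theorem \ref{thm:lds} fails if ``compact'' is replaced by ``closed'' in Definition \ref{def:basin}, however wide the last hidden layer is.
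\end{proposition}

\section{Main Idea and Proof Sketch}\label{sec:idea}
Every small step out of a basin raises the loss. To exclude a basin, it is therefore enough to find one such step that keeps the loss constant.

By \eqref{eq:model}, the loss depends on $W_1,\dots,W_{h+1}$ only through the product $W_{h+1}T_h$. If the rows of $T_h$ are dependent, we can move $W_{h+1}$ without changing this product. If they are independent and $d_h\geq N$, then $T_h$ is invertible, so $W_{h+1}$ can undo any small change of $W_h$. To make sure that the step leaves the basin, we start from its lexicographically largest point and move upward in that order.

\section{Formal Proof of Positive Results}\label{sec:pos}

\begin{proof}[Proof of Theorem \ref{thm:nobasin}]
List the entries of $W_1,\dots,W_{H+1}$ in this order, each matrix row by row. Write $W'\succ W$ if $W'$ is larger in the first entry where the two differ.

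Suppose that $K$ is a basin. Being nonempty and compact, $K$ has a largest point $W$ for this order: maximize the first entry over $K$, then the second entry over the maximizers, and so on. Let $T\in\R^{d_h\times N}$ be the value of $T_h$ at $W$. For small $t>0$ we define weights $W(t)$ as follows, keeping all unmentioned entries fixed.

\textbf{Case 1}: the rows of $T$ are linearly dependent. Choose $\mathbf{u}\neq\mathbf{0}$ with $\mathbf{u}^\top T=\mathbf{0}$, with the sign that makes its first nonzero entry positive. Add $t\mathbf{u}^\top$ to the first row of $W_{h+1}$.

\textbf{Case 2}: the rows of $T$ are linearly independent. Since $d_h\geq N$, the matrix $T$ is then square and invertible. Add $t$ to the first entry of $W_h$, and let $T(t)$ be the resulting value of $T_h$. By the continuity of $\sigma_h$, we have $T(t)\to T$ as $t\to0$. Hence $T(t)$ is invertible for small $t$, and $T(t)^{-1}\to T^{-1}$. Replace $W_{h+1}$ by $W_{h+1}\,T\,T(t)^{-1}$.

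In both cases $W(t)\to W$ as $t\to0$. The product $W_{h+1}T_h$ and all later weights are unchanged, so $E(W(t))=E(W)$. The first entry that changes increases, so $W(t)\succ W$ and hence $W(t)\notin K$. For small $t$ this contradicts Definition \ref{def:basin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lds}]
A real-valued convex function on a Euclidean space is continuous, so $E$ is continuous by A2 and A4. By Theorem \ref{thm:nobasin}, with $h=H$ or $h=h_0$, it has no basin, and in particular no sub-optimal one.
\end{proof}

\textbf{Remark}: If $E$ is continuous, the hypothesis of Theorem \ref{thm:nobasin} also implies that every connected component of a level set of $E$ is unbounded. Indeed, a bounded component would be compact. The curve $W(t)$ from its largest point is continuous and has constant loss, so it would stay in the component, contradicting $W(t)\succ W$. Both this argument and the proof of Theorem \ref{thm:nobasin} apply to networks with biases: list the biases last and keep them fixed.

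\section{Formal Proof of Negative Results}\label{sec:neg}
The first proof follows \cite{lds} in prescribing the activation near finitely many points. An explicit choice avoids the second-order analysis used there.

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
Take $R>\max_n|x_n|/\min_n|x_n|$ and put $a_i=R^i$ for $0\leq i\leq m$. The numbers $a_ix_n$ are pairwise distinct, so a smooth $\sigma$ can be prescribed independently near each of them. Put $\mathbf{y}=\mathbf{e}_1+\dots+\mathbf{e}_m-\mathbf{e}_N$, and choose $\sigma$ such that
\[
\sigma(a_0\mathbf{x})=\mathbf{y},\qquad
\sigma(s\mathbf{x})=\mathbf{e}_i+(s-a_i)^2\mathbf{e}_N\quad\text{for $s$ near $a_i$},\ 1\leq i\leq m .
\]
Let $P$ be the point with $v_i=1$ and $w_i=a_i$ for $1\leq i\leq m$. Since $m<N$, near $P$ we have
\[
E(\mathbf{v},\mathbf{w})=\sum_{i=1}^m(v_i-1)^2+\Big(1+\sum_{i=1}^m v_i(w_i-a_i)^2\Big)^2 .
\]
This equals $1$ at $P$ and exceeds $1$ at all other nearby points, because the $v_i$ are positive there. So $\{P\}$ is a basin. It is sub-optimal, since $E=0$ when $w_1=a_0$ and $\mathbf{v}=(1,0,\dots,0)^\top$.
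\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $N=H=2$ and $d_0=d_1=d_3=1$, and let $d_2\geq2$ be arbitrary. Take $X=(1,-1)$, $Y=(1,2)$, $\sigma_1(t)=\max\{t-1,0\}$, $\sigma_2(t)=t$, and the quadratic loss. Assumption \ref{ass:lds} holds. In terms of the scalars $w=W_1$ and $c=W_3W_2$,
\[
E=\big(c\,\sigma_1(w)-1\big)^2+\big(c\,\sigma_1(-w)-2\big)^2 .
\]
The set $K=\{W: c\,\sigma_1(w)=1\}$ is nonempty and closed, and $w>1$ on it. Within distance $1$ of $K$ we have $w>0$, so the second term equals $4$. Thus $E=4$ on $K$ and $E>4$ on the rest of this neighborhood. However, $E=1$ when $w=-2$ and $c=2$, so $K$ contains no global minimum.
\end{proof}

In this example $K$ is both open and closed in $\{E\leq4\}$, so its components are spurious valleys.

\section{Conclusions}\label{sec:concl}
We derived the theorem of Li, Ding and Sun from the fact that a matrix with at least as many rows as columns either has dependent rows or is invertible. The proof also clarifies what the theorem means. A wide network has no sub-optimal basin because its predictions never confine its weights to a compact basin, even at a global minimum. Ruling out unbounded traps is a different task and requires further hypotheses, such as those in \cite{vbb,lederer,nguyen}.

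\begin{thebibliography}{9}
\bibitem{lds} D.~Li, T.~Ding and R.~Sun. On the benefit of width for neural networks: Disappearance of basins. \emph{SIAM Journal on Optimization} 32, 2022. arXiv:1812.11039. Theorem numbers refer to the arXiv version with this title.

\bibitem{survey} R.~Sun, D.~Li, S.~Liang, T.~Ding and R.~Srikant. The global landscape of neural networks: An overview. arXiv:2007.01429, 2020.

\bibitem{josz} C.~Josz, Y.~Ouyang, R.~Y.~Zhang, J.~Lavaei and S.~Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. \emph{NeurIPS}, 2018.

\bibitem{vbb} L.~Venturi, A.~S.~Bandeira and J.~Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

\bibitem{lederer} J.~Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv:2010.00885, 2020.

\bibitem{nguyen} Q.~Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019. arXiv:1901.07417.

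\bibitem{nguyennote} Q.~Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

\bibitem{zhao23} B.~Zhao, I.~Ganev, R.~Walters, R.~Yu and N.~Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. \emph{ICLR}, 2023. arXiv:2210.17216.

\bibitem{zhao26} B.~Zhao, N.~Dehmamy, R.~Walters and R.~Yu. Discovering symmetries in neural network parameter spaces. arXiv:2609.33527, 2026.
\end{thebibliography}

\end{document}
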